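# A Sharp log log T Law for Event-Triggered Cooperative Output Regulation with an Unknown Exosystem

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many transmissions robust cooperative output regulation requires when the exosystem is unknown. The agents are unknown minimum-phase linear systems with relative degree one and positive high-frequency gain. They share a clock, measure their own outputs, and exchange packets from a finite alphabet over a lossless directed network with unknown bounded delays. Suppose the reference contains $m$ unknown frequencies and is measured exactly by some agents, from which all others are reachable. A fully distributed event-triggered strategy is constructed that achieves exact asymptotic regulation with
$$(1+o(1))\,\frac{\log\log T}{\log(1+1/m)}$$
packets per agent up to time $T$. It needs neither $m$, nor the graph, nor any parameter bound. Conversely, for fixed disturbances, one admissible delay pattern and almost every reference, any strategy that achieves regulation must deliver this many packets to each agent that cannot measure the reference. Schedules known in advance to the receiver need at least order $\log T$ packets. White noise on the reference measurement replaces $1+1/m$ by $\min\{1+1/m,3/2\}$. Sharp constants are also obtained for polynomial convergence rates and, under exact measurement, for agents that see some of the frequencies through their disturbances.

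## 1. Introduction

Event-triggered control (ETC) aims to spend resources only when the control task calls for them [1, 2]. In multi-agent systems (MASs), a principal resource is communication [3]. The usual guarantee is the absence of Zeno behavior or a positive dwell time. A dwell time bounds the number of transmissions on $[0,T]$ by $O(T)$, but it does not say how many are needed.

The cooperative output regulation problem (CORP) [4] has been treated by ETC for exosystems known to all agents [5, 6] or to some of them [7]. For unknown frequencies, there are distributed observers on directed graphs with continuous communication [8], and regulators for a known single plant with noisy measurements [9]. Qian and Liu [10] brought together ETC, an unknown exosystem and arbitrarily large agent uncertainty. Their design aims at practical regulation on undirected graphs, and it needs the neighbors' outputs continuously. They name directed graphs as a difficulty, and suggest self-triggered sampling or local estimation as ways to reduce communication [10, Remarks 2 and 6].

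This raises a basic question: how much communication does an unknown exosystem cost? If the frequencies are known, one precise description of the amplitudes gives a fixed accuracy forever. If they are unknown, any frequency error eventually destroys the phase, so communication can never stop.

Data-rate theorems [11, 12] do not answer the question, because a neutrally stable exosystem has zero entropy. Triggering instants are known to carry information [13, 14], and its value under bounded delay was quantified in [15]. These results concern rates per unit time for unstable plants. To our knowledge, the optimal number of transmissions for the CORP with an unknown exosystem has not been determined, even in order of magnitude.

This paper finds that number, including its leading constant. The mechanism is as follows. To stay in phase until time $t$, an agent needs about $m\log t$ bits. The position of a packet sent near time $t$ carries about $\log t$ bits, whatever the delay bound. Each packet can therefore multiply the agent's stock of bits by $1+1/m$, and raise its horizon from $t$ to $t^{1+1/m}$.

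There are three contributions. First, one fully distributed strategy attains the resulting $\log\log T$ law on every directed graph with a spanning tree rooted at the exosystem (Theorem 1). It uses empty packets and piecewise constant inputs. Second, for fixed disturbances and worst-case delays, no strategy improves the constant outside a null set of references, and receiver-driven self-triggering is exponentially more expensive (Theorem 2). Both theorems cover noisy reference measurements. Third, under exact measurement, if each agent can recover all but $h$ frequencies from its own response and $h$ is known, then $h$ takes the place of $m$ for asymptotic regulation (Theorem 3).

The results require a common clock, lossless links, constant exosystem parameters and exact measurement of each agent's own output. They are asymptotic. Transients, computation and the number of actuator updates are not optimized.

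Several tools are borrowed. Polynomial orbit growth is the subject of slow entropy [16]. The $T^{-3/2}$ accuracy of frequency estimation is classical [17], and our estimator is of minimum-complexity type [18]. Sending residues is a form of coding with side information [19], and sending symmetric functions comes from set reconciliation [20]. The almost-everywhere converse follows the pattern of [21]. Doubly exponential schedules also occur in batched learning [22]. The local feedback is a funnel controller [23], with a trigger like that of [24].

*Notation:* Logarithms have base 2, and $\mathrm i$ is the imaginary unit. The letter $C$ denotes constants that may change between lines but do not depend on time or on the packet index. In pathwise statements they may depend on the run. We write $\|g\|_T=\big(\frac2T\int_{T/2}^T|g|^2dt\big)^{1/2}$.

## 2. Problem Formulation and Preliminaries

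### 2.1. Problem Formulation

As in [10], the agents $i=1,\dots,N$ and the exosystem are
$$\dot z_i=A_{1i}z_i+A_{2i}y_i+d_{0i},\qquad \dot y_i=A_{3i}z_i+A_{4i}y_i+d_{1i}+b_iu_i,\tag{1}$$
$$\dot v=Sv,\qquad y_0=Fv,\qquad d_i=\mathrm{col}(d_{0i},d_{1i})=E_iv.\tag{2}$$
The signals $u_i,y_i,y_0$ are scalar, and $e_i=y_i-y_0$ is the tracking error. All matrices and state dimensions are unknown. The network is a directed graph on $\{0,1,\dots,N\}$. Agent $i$ is *informed* if $(0,i)$ is an edge, and *uninformed* otherwise.

**Assumption 1.** The matrix $S$ is diagonalizable with spectrum on the imaginary axis, and $y_0$ is not constant.

**Assumption 2.** Each $A_{1i}$ is Hurwitz and each $b_i$ is positive.

**Assumption 3.** Every agent is reachable from node $0$.

By Assumption 1, there is a unique representation
$$y_0(t)=f_\theta(t):=c_0+\sum_{j=1}^m\big(c_je^{\mathrm i\omega_jt}+\bar c_je^{-\mathrm i\omega_jt}\big),\tag{3}$$
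with $m\ge1$, $0<\omega_1<\dots<\omega_m$, $c_0\in\mathbb R$ and $c_1,\dots,c_m\neq0$. The vector $\theta$ lists the frequencies, $c_0$, and the real and imaginary parts of $c_1,\dots,c_m$. It ranges over an open set $\Theta_m\subset\mathbb R^{3m+1}$. For a coordinate $x$ of $\theta$, put $\chi(x)=1$ if $x$ is a frequency and $\chi(x)=0$ otherwise.

Every agent knows the time $t$ and measures its own output. An informed agent also observes
$$dY_i=y_0\,dt+\varsigma\,dW_i,$$
where the $W_i$ are independent standard Wiener processes. The designer knows only whether $\varsigma=0$ or $\varsigma>0$.

All other information travels in packets. A packet carries one symbol from a finite alphabet $\mathcal A$. It arrives after an arbitrary delay in $[0,\bar\tau]$, where $\bar\tau>0$ is unknown. The receiver sees the symbol, the link and the arrival time, and it may close an incoming link permanently. Let $R_i(T)$ be the number of packets that agent $i$ receives in $[0,T]$.

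A *strategy* gives each agent a causal measurable rule for its input and outgoing packets. The rules may have unlimited memory and may share a random seed independent of the noise. They must produce a unique solution with finitely many packets on bounded intervals.

**Definition 1.** Let $\alpha\ge0$. A run achieves *regulation of order $\alpha$* if all $z_i,y_i,u_i$ are bounded and $e_i(t)=o(t^{-\alpha})$ for every $i$.

Order $0$ is exact asymptotic regulation. Throughout, $\alpha<1/2$ is assumed when $\varsigma>0$. The answer will be expressed through
$$D=\sum_x\big(\alpha+\chi(x)\big)=m+\alpha(3m+1),\qquad
\rho=\begin{cases}1+\dfrac1D,&\varsigma=0,\\[2mm] \min\Big\{1+\dfrac1D,\ \dfrac{3}{2+2\alpha}\Big\},&\varsigma>0.\end{cases}\tag{4}$$
Note that $\rho>1$.

### 2.2. Preliminaries

The first lemma converts closeness of signals into closeness of parameters. It is used for both the upper and the lower bound.

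**Lemma 1.** *Let $\mathcal K\subset\Theta_m$ be compact. There are $T_0,\delta_0,C>0$ with the following property. If $T\ge T_0$, $\theta\in\mathcal K$, $\theta'\in\Theta_{m'}$, $m'\le m$, and $\delta:=\|f_\theta-f_{\theta'}\|_T\le\delta_0$, then $m'=m$ and corresponding coordinates satisfy $|x-x'|\le C\delta T^{-\chi(x)}$.*

**Proof.** Put $\omega_0=0$ and $\omega_{-j}=-\omega_j$. Let $3\gamma>0$ be a lower bound, on $\mathcal K$, for the distances between these $2m+1$ numbers. Write $g=f_\theta-f_{\theta'}$ and fix $j\in\{0,\dots,m\}$.

For each signed frequency $\lambda$ of $f_\theta$ or $f_{\theta'}$, including zero, with $|\lambda-\omega_j|\ge\gamma$, define
$$(\mathcal L_\lambda g)(t)=\tfrac12\big[g(t)+e^{-\mathrm i\omega_js_\lambda}g(t+s_\lambda)\big],\qquad s_\lambda=\frac{\pi}{|\lambda-\omega_j|}.$$
The product $\mathcal L$ of these operators multiplies $e^{\mathrm i\omega t}$ by a number $H(\omega)$. This number vanishes at each such $\lambda$ and satisfies $|H(\omega)-1|\le C|\omega-\omega_j|$.

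Moreover, $\mathcal L$ is an average of shifts with unimodular factors. Each shift is at most $(4m+2)\pi/\gamma$, which is at most $T/4$ if $T_0$ is large. Hence the root mean square of $\mathcal Lg$ on $I=[T/2,3T/4]$ is at most $\sqrt2\delta$.

Suppose $j\ge1$ and $f_{\theta'}$ has no frequency in $(\omega_j-\gamma,\omega_j+\gamma)$. Then $\mathcal Lg=c_je^{\mathrm i\omega_jt}$, so $|c_j|\le\sqrt2\delta$. This is impossible for small $\delta_0$. The $m$ intervals are disjoint, so $m'=m$ and $|\omega_j'-\omega_j|<\gamma$ for all $j$. Consequently,
$$\mathcal Lg=e^{\mathrm i\omega_jt}\big(c_j-H(\omega'_j)c'_je^{\mathrm i\Delta t}\big),\qquad \Delta=\omega_j'-\omega_j.$$
For $j=0$, this gives $|c_0-c_0'|\le\sqrt2\delta$.

For $j\ge1$, project the constant $c_j$ onto the span of $e^{\mathrm i\Delta t}$ in $L^2(I)$. With $\operatorname{sinc}x=(\sin x)/x$, this yields
$$|c_j|^2\big(1-\operatorname{sinc}^2(\Delta T/8)\big)\le2\delta^2.$$
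Since $1-\operatorname{sinc}^2x\ge C^{-1}\min\{1,x^2\}$, we get $T|\Delta|\le C\delta$ for small $\delta_0$. It follows that
$$|c_j-H(\omega_j')c_j'|\le\sqrt2\delta+|c_j|T|\Delta|\le C\delta.$$
Finally, $|H(\omega_j')-1|\le C\delta\le1/2$, so $|c_j-c_j'|\le C\delta$. ∎

An informed agent estimates $\theta$ as follows. For $\ell\ge1$, let $\mathcal F_\ell$ be the finite set of points of $\Theta_1\cup\dots\cup\Theta_\ell$ whose coordinates lie in $2^{-\ell^2}\mathbb Z\cap[-\ell,\ell]$. At time $T=2^\ell$, the estimate $\hat\theta\in\Theta_{\hat m}$ minimizes over $\mathcal F_\ell$ the criterion
$$\int_{T/2}^Tf_{\theta'}^2\,dt-2\int_{T/2}^Tf_{\theta'}\,dY_i+\kappa_\ell m'.\tag{5}$$
Here $m'$ is the number of frequencies of $\theta'$. The penalty is $\kappa_\ell=\ell^4$ if $\varsigma>0$, and $\kappa_\ell=2^{-\ell^2}$ if $\varsigma=0$. All ties in this paper are broken by a fixed rule.

**Lemma 2.** *Under Assumption 1, almost surely, for all large $\ell$ one has $\hat m=m$ and*
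$$|\hat x-x|\le C\kappa_\ell^{1/2}\,2^{-(\chi(x)+1/2)\ell}\quad\text{for every coordinate }x.$$

**Proof.** Write $g=f_{\theta'}-y_0$, and let $|g|_2$ be its norm in $L^2[T/2,T]$. Up to a term independent of $\theta'$, criterion (5) equals
$$|g|_2^2-2\varsigma\int_{T/2}^T g\,dW_i+\kappa_\ell m'.$$
We have $\log|\mathcal F_\ell|=O(\ell^3)$. The Gaussian tail bound, a union bound and the Borel–Cantelli lemma give $|\int g\,dW_i|\le C\ell^{3/2}|g|_2$ on all of $\mathcal F_\ell$, almost surely for large $\ell$. The stochastic term then has modulus at most $\frac12|g|_2^2+C\varsigma^2\ell^3$.

For large $\ell$, rounding $\theta$ to the grid gives a competitor with $m$ frequencies and $|g|_2^2\le C2^{3\ell-2\ell^2}$. Comparing the minimizer with it gives
$$\tfrac12|f_{\hat\theta}-y_0|_2^2+\kappa_\ell\hat m\le\kappa_\ell m+C2^{3\ell-2\ell^2}+C\varsigma^2\ell^3=\kappa_\ell(m+o(1)).$$
Thus $\hat m\le m$ and $\|f_{\hat\theta}-y_0\|_T^2\le C\kappa_\ell2^{-\ell}$. Lemma 1 with $\mathcal K=\{\theta\}$ completes the proof. ∎

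## 3. Main Results

### 3.1. A Fully Distributed ETC Strategy

The strategy uses a one-letter alphabet, so its packets are called *pulses*. Since no bounds are known, early estimates may be wrong and early pulses may be misread. No agent can tell when this has stopped. The code must therefore recover from such errors without acknowledgments and at negligible cost.

**Routing.** Informed agents close all incoming packet links. An uninformed agent keeps the link on which it first receives a pulse and closes the others. It rebroadcasts each received pulse at once.

**Timing code.** A word of $\ell-\lceil\sqrt\ell\,\rceil$ bits, read as an integer $k$, is sent as one pulse at time
$$2^\ell+2^{\lceil\sqrt\ell\rceil}k.\tag{6}$$
A pulse arriving at time $\tau$ is read as $\ell=\lfloor\log\tau\rfloor$ and $k=\lfloor(\tau-2^\ell)2^{-\lceil\sqrt\ell\rceil}\rfloor$. If its total delay is less than $2^{\lceil\sqrt\ell\rceil}$, it arrives before $2^{\ell+1}$ and is read correctly.

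**Encoder.** Each informed agent starts with $\ell_1=1$. At time $2^{\ell_n}$ it computes $\hat m_n$ and $\hat\theta_n$ from (5). It evaluates (4) at $\hat m_n$ to obtain $\hat\rho_n$, and sets
$$\ell_{n+1}=\ell_n+\Big\lceil\frac{n}{n+1}(\hat\rho_n-1)\ell_n\Big\rceil.\tag{7}$$
The precision assigned to a coordinate $x$ at stage $n\ge0$ is
$$p_n=p_n(x)=\big\lceil(\alpha+\chi(x))\ell_{n+1}\big\rceil+n.$$
Let $q_n$ be the integer nearest to $2^{p_n}\hat x_n$. The $n$th word has three parts:

* a *header*, containing $\hat m_n$ and $\ell_{n+1}$;
* for each $x$, an *anchor*, which is the integer nearest to $2^{p_{\lfloor n/2\rfloor}}\hat x_n$;
* for each $x$, the *residue* of $q_n$ modulo $2^{p_n-p_{n-1}+3}$, written with $p_n-p_{n-1}+3$ bits.

Each integer $a$ in the header or an anchor is written in a self-delimiting code with $O(\log(2+|a|))$ bits. The word is padded with zeros and sent by (6) with $\ell=\ell_n$. If it is too long, the zero word is sent instead.

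**Decoder.** On its $n$th reception, an uninformed agent puts $k=\lfloor n/2\rfloor$. For each coordinate, it sets $\tilde x_k$ equal to $2^{-p_k}$ times the newest anchor. For $j=k+1,\dots,n$, it finds the integer nearest to $2^{p_j}\tilde x_{j-1}$ that has the residue given in word $j$. It then sets $\tilde x_j$ equal to $2^{-p_j}$ times that integer.

The values $\tilde x_n$, inserted in (3), form the agent's $n$th *model*. If the words cannot be parsed consistently, the previous model is kept. An informed agent adopts $f_{\hat\theta_n}$ as its $n$th model when it sends pulse $n$. Let $\hat y_i(t)$ be the value of the current model, with $\hat y_i=0$ before the first pulse.

**Control law.** Put $r_i=\hat y_i+\eta_i$, where $\eta_i(0)=y_i(0)$ and $\dot\eta_i=-\eta_i$ between model changes. At a model change, $\eta_i$ jumps so that $r_i$ stays continuous. Let $\psi(t)$ be either $(1+t)^{-1-\alpha}$ or a constant $\varepsilon>0$, and define
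$$s_i=\frac{y_i-r_i}{\psi},\qquad \phi_i=\frac{s_i}{1-|s_i|}.$$
With $t_0^i=0$, the input and its update times are
$$u_i(t)=-\phi_i(t_k^i)\ \text{ on }[t_k^i,t_{k+1}^i),\qquad t_{k+1}^i=\inf\{t>t_k^i:|\phi_i(t)-\phi_i(t_k^i)|\ge1\}.\tag{8}$$

**Remark 1.** The anchor lets the decoder discard the older half of its words, so every early error is eventually forgotten. Word lengths grow geometrically, which makes the anchor a vanishing fraction of the current word.

### 3.2. The Number of Transmissions That Suffices

**Lemma 3.** *Under Assumptions 1 and 3, the following holds almost surely, for every choice of delays. Each informed agent has $\ell_n=\rho^{n+o(n)}$. Each uninformed agent receives all pulses of one informed agent, and no others, with total delay at most $N\bar\tau$. The model parameters of every agent converge to $\theta$. For large $n$, while the $n$th model is in use,*
$$|\hat y_i(t)-y_0(t)|\le C2^{-n}t^{-\alpha}.\tag{9}$$

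**Proof.** We proceed in three steps.

*Step 1: routing and schedule.* By Assumption 3 and induction on the distance from node $0$, every agent eventually broadcasts. An uninformed agent first broadcasts after the neighbor whose link it keeps. The kept links therefore form a forest rooted at informed agents, which proves the claim about receptions.

Fix one root. By (7), $\ell_n$ is strictly increasing. Lemma 2 gives $\hat\rho_n=\rho$ for large $n$. Hence $\ell_{n+1}/\ell_n\to\rho$ and $\ell_n=\rho^{n+o(n)}$.

Eventually $2^{\lceil\sqrt{\ell_n}\rceil}>N\bar\tau$. So for large $n$, pulse $n$ arrives in $[2^{\ell_n},2^{\ell_n+1})$, is the $n$th to arrive, and is read correctly.

*Step 2: the words fit and the estimates are accurate.* Put $\varpi_n=\ell_n/(n+1)=\rho^{n+o(n)}$. Since $D(\rho-1)\le1$, for large $n$ the residues occupy at most
$$D(\ell_{n+1}-\ell_n)+C\le\ell_n-\varpi_n+C$$
bits. The header and anchors occupy $O(\ell_{\lfloor n/2\rfloor+1}+n)$ bits. This quantity and $\lceil\sqrt{\ell_n}\,\rceil$ are both at most $\rho^{n/2+o(n)}=o(\varpi_n)$. Thus all but finitely many words fit.

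We claim that, for large $n$,
$$|\hat x_n-x|\le2^{-p_n-1}.\tag{10}$$
If $\varsigma=0$, this follows from Lemma 2 and $p_n=O(\ell_n)$. If $\varsigma>0$, then $(1+\alpha)\rho\le3/2$, and (7) gives
$$(1+\alpha)\ell_{n+1}\le\tfrac32\ell_n-(\rho-1)\varpi_n+2.$$
Using also $\ell_{n+1}\ge\ell_n$ when $\chi(x)=0$, we obtain
$$p_n\le\big(\chi(x)+\tfrac12\big)\ell_n-(\rho-1)\varpi_n+n+3.$$
Since $n+\log\ell_n=o(\varpi_n)$, Lemma 2 again gives (10).

*Step 3: decoding.* Take $n$ so large that Steps 1 and 2 apply to every index from $k=\lfloor n/2\rfloor$ on. By (10), the anchor satisfies $|\tilde x_k-x|\le2^{-p_k}$, and $|q_j-2^{p_j}x|\le1$ for $j\ge k$.

Suppose $|\tilde x_{j-1}-x|\le2^{-p_{j-1}}$. Then
$$|q_j-2^{p_j}\tilde x_{j-1}|\le1+2^{p_j-p_{j-1}},$$
which is less than half the modulus. The decoder therefore finds $q_j$, and $|\tilde x_j-x|\le2^{-p_j}$. By induction, the $n$th model has coordinate errors at most $2^{-p_n}$. The same holds for informed agents by (10).

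This model is used only at times $t<2^{\ell_{n+1}+1}$. At those times, (3) gives
$$|\hat y_i(t)-y_0(t)|\le C2^{-n-\alpha\ell_{n+1}}\big(1+t2^{-\ell_{n+1}}\big)\le C2^{-n}t^{-\alpha}.\qquad∎$$

**Lemma 4.** *Let Assumption 2 hold. Suppose $r_i$ is continuous and piecewise $C^1$, that $r_i$ and $\dot r_i$ are bounded, and that $r_i(0)=y_i(0)$. Then (1) and (8) have a global solution with $|s_i|<1$ and bounded $z_i,y_i,u_i$. Consecutive updates satisfy $t_{k+1}^i-t_k^i\ge\psi(t_{k+1}^i)/C$.*

**Proof.** An update always occurs before $|s_i|$ can reach $1$. Hence $|s_i|<1$ and $|u_i+\phi_i|\le1$ on $[0,\sup_kt_k^i)$. On this interval $y_i$ is bounded, and so is $z_i$, because $A_{1i}$ is Hurwitz. Therefore
$$\psi\dot s_i=b_iu_i+\beta_i,\qquad \beta_i=A_{3i}z_i+A_{4i}y_i+d_{1i}-\dot r_i-\dot\psi s_i,$$
with $|\beta_i|\le\bar\beta$ for some constant $\bar\beta$.

If $|\phi_i|>\bar\phi:=1+\bar\beta/b_i$, then $s_i\dot s_i<0$. Since $\phi_i(0)=0$, we have $|\phi_i|\le\bar\phi$ and $|u_i|\le\bar\phi$ throughout. It follows that
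$$|\dot\phi_i|=(1+|\phi_i|)^2|\dot s_i|\le C/\psi.$$
Between consecutive updates $\phi_i$ changes by $1$, and $\psi$ is nonincreasing. This proves the last claim. In particular, updates cannot accumulate in finite time, so the solution is global. ∎

**Theorem 1.** *Let Assumptions 1–3 hold. Let $\alpha\ge0$, with $\alpha<1/2$ if $\varsigma>0$. Apply the strategy of Section 3.1 with $\psi(t)=(1+t)^{-1-\alpha}$. Then, almost surely, for all initial states and delays, regulation of order $\alpha$ is achieved without Zeno behavior. Up to time $T$, every agent broadcasts, and every uninformed agent receives,*
$$(1+o(1))\,\frac{\log\log T}{\log\rho}\tag{11}$$
*pulses.*

*If instead $\alpha=0$ and $\psi\equiv\varepsilon$, then boundedness and (11) still hold, $\limsup_{t\to\infty}|e_i(t)|\le\varepsilon$, and the input updates of each run have a positive minimum spacing.*

**Proof.** By Lemma 3, the time $\tau_n$ at which an agent sends or receives its $n$th pulse satisfies $\log\log\tau_n=n\log\rho+o(n)$. This is (11).

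By (9), the jump of $\hat y_i$ at $\tau_n$ is at most $C2^{-n}\tau_n^{-\alpha}$. Enlarging $C$ makes this true for all $n$. Hence
$$t^\alpha|\eta_i(t)|\le t^\alpha e^{-t}|y_i(0)|+C\sum_{\tau_n\le t}2^{-n}(t/\tau_n)^\alpha e^{-(t-\tau_n)}.$$
The factor $(t/\tau)^\alpha e^{-(t-\tau)}$ is bounded on $t\ge\tau\ge1$, and it tends to zero for fixed $\tau$. Dominated convergence gives $\eta_i(t)=o(t^{-\alpha})$.

The model parameters converge, so $r_i$ and $\dot r_i$ are bounded and Lemma 4 applies. The remaining claims follow from that lemma, from (9), and from
$$e_i=\psi s_i+\eta_i+(\hat y_i-y_0).\qquad∎$$

**Remark 2.** The strategy depends only on $\alpha$, on $\psi$, and on whether $\varsigma=0$. No result of [10] is used. We use (8) in place of the adaptive law there because the Lyapunov inequality of [10] contains a positive constant and no negative term in the adaptive parameters, so it does not by itself bound them.

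### 3.3. The Number of Transmissions That Is Necessary

In this subsection, fix the graph, the agents, their initial states and the disturbance signals $d_1,\dots,d_N$. Only the reference parameter $\theta\in\Theta_m$ varies. A block diagonal $S$ realizes each such case in the form (2). Deliver every packet at the first multiple of $\bar\tau$ strictly after its departure.

Fix any strategy. It may be designed with full knowledge of everything except $\theta$. Fix also an uninformed agent $i$ and a compact set $\mathcal K\subset\Theta_m$. Put $\varepsilon_0=\delta_0/2$, with $\delta_0$ from Lemma 1. Call a run *successful* if
$$\limsup_{t\to\infty}t^\alpha|e_i(t)|<\varepsilon_0.$$
This includes regulation of order $\alpha$. For $\alpha=0$, it also includes practical regulation with any accuracy below $\varepsilon_0$.

The *record* $w_T$ lists the arrival times, links and symbols of the packets received by agent $i$ up to time $T$. There are countably many records. Once the seed is fixed, a record $w$ determines the output $y^w$ that agent $i$ produces if it receives these packets and no others. In particular, $y_i=y^{w_T}$ on $[0,T]$. Define
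$$G_T(w)=\{\theta\in\mathcal K:\ |y^w(t)-f_\theta(t)|\le\varepsilon_0t^{-\alpha}\text{ on }[T/2,T]\},$$
taken to be empty if $y^w$ is not defined up to $T$.

For large $T$, Lemma 1 shows that each coordinate $x$ varies by at most $CT^{-\alpha-\chi(x)}$ over $G_T(w)$. Therefore, uniformly in $w$,
$$\operatorname{vol}G_T(w)\le CT^{-D}.\tag{12}$$

**Lemma 5.** *Fix the seed, and let $\mu\ge0$ be a summable function on records. For almost every $\theta\in\mathcal K$, every successful run satisfies*
$$\log\frac1{\mu(w_{2^\ell})}\ge D\ell-2\log\ell\quad\text{for all large }\ell.\tag{13}$$

**Proof.** At most $C2^{D\ell}/\ell^2$ records have $\mu(w)>\ell^22^{-D\ell}$. By (12), the union of their sets $G_{2^\ell}(w)$ has volume at most $C/\ell^2$. By the Borel–Cantelli lemma, almost every $\theta$ lies in only finitely many of these unions. A successful run has $\theta\in G_{2^\ell}(w_{2^\ell})$ for all large $\ell$, which gives (13). ∎

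Call agent $i$ *scheduled* if the arrival time and link of its next packet are determined by the seed and the symbols it has already received. In the present setting, this covers periodic sampling. It also covers self-triggered sampling in which the receiver chooses its next sampling instant.

**Theorem 2.** *In the setting above, let $\alpha\ge0$, with $\alpha<1/2$ if $\varsigma>0$. For almost every $\theta\in\mathcal K$, almost surely, a successful run satisfies*
$$\liminf_{T\to\infty}\frac{R_i(T)}{\log\log T}\ge\frac1{\log\rho}.\tag{14}$$
*If agent $i$ is scheduled and $|\mathcal A|\ge2$, it also satisfies*
$$\liminf_{T\to\infty}\frac{R_i(T)}{\log T}\ge\frac D{\log|\mathcal A|}.\tag{15}$$

**Proof.** By Fubini's theorem, it suffices to argue for a fixed seed. Steps 1 and 2 prove (14), and Step 3 proves (15).

*Step 1: the limit imposed by the channel.* Let the arrival times be $k_1\bar\tau\le k_2\bar\tau\le\cdots$, with integers $k_j\ge1$. Each packet has at most $N|\mathcal A|$ choices of link and symbol. Choose $Q$ such that
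$$N|\mathcal A|\sum_{k\ge1}\frac1{Qk\log^2(k+1)}\le\frac12.$$
Give a record with $n$ packets the weight
$$\mu(w)=\prod_{j=1}^n\frac1{Qk_j\log^2(k_j+1)}.$$
The records with $n$ packets have total weight at most $2^{-n}$, so Lemma 5 applies.

By (13), a successful run has infinitely many packets, and so $k_j\to\infty$. Put $\Sigma_n=\sum_{j\le n}\log k_j$. The record of the first $n$ packets then has $\log(1/\mu)=(1+o(1))\Sigma_n$, and its prefixes have smaller values.

Choose $\ell$ with $2^\ell<k_{n+1}\bar\tau\le2^{\ell+1}$. The record $w_{2^\ell}$ has at most $n$ packets, so (13) gives
$$(1+o(1))\Sigma_n\ge(D-o(1))\log k_{n+1}.$$
Hence $\Sigma_{n+1}\le(1+1/D+o(1))\Sigma_n$, and
$$\log\log k_n\le\log\Sigma_n\le n\log(1+1/D)+o(n).$$
For $n=R_i(T)+1$ we have $T<k_n\bar\tau$. This proves (14) with $1+1/D$ in place of $\rho$.

*Step 2: the limit imposed by the noise.* Let $\varsigma>0$. Fix $\nu>3/(2+2\alpha)$, and put $\zeta=(1+\alpha)\nu-3/2>0$. For $T=2^\ell$, consider the random set
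$$G=G_{T^\nu}(w_T).$$
It is a function of the informed agents' observations on $[0,T]$, and this function does not depend on $\theta$. On $G$, the coordinate $\omega_1$ varies by less than $r:=CT^{-3/2-\zeta}$.

For $\theta\in\mathbb R^{3m+1}$, let $P_\theta$ be the law of those observations when $y_0=f_\theta$. Put $p(\theta)=P_\theta(\theta\in G)$, which vanishes outside $\mathcal K$. For $0\le k<M:=\lceil T^\zeta\rceil$, let $\theta_k$ be $\theta$ with $kr$ added to $\omega_1$. The events $\{\theta_k\in G\}$ are disjoint.

Let $\theta$ range over a fixed bounded neighborhood of $\mathcal K$. Since $kr\le CT^{-3/2}$, we have $\int_0^T|f_{\theta_k}-f_\theta|^2dt\le C$. The Cameron–Martin formula gives
$$E_\theta\Big[\Big(\frac{dP_{\theta_k}}{dP_\theta}\Big)^2\Big]\le\exp\Big(\frac N{\varsigma^2}\int_0^T|f_{\theta_k}-f_\theta|^2dt\Big)\le C.$$
Two applications of the Cauchy–Schwarz inequality yield
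$$\sum_{k<M}p(\theta_k)\le C\sum_{k<M}P_\theta(\theta_k\in G)^{1/2}\le C\sqrt M.$$
Integrate over the neighborhood. For large $T$, each term on the left integrates to $\int_{\mathcal K}p\,d\theta$. Thus
$$\int_{\mathcal K}p\,d\theta\le CM^{-1/2}\le C2^{-\zeta\ell/2}.$$

These bounds are summable in $\ell$. So for almost every $\theta$, almost surely, $\theta\notin G$ for all large $\ell$. On the other hand, for large $T$, a successful run with no packet in $(T,T^\nu]$ has $\theta\in G$.

A successful run therefore receives a packet in $(2^\ell,2^{\nu\ell}]$ for every large $\ell$. Iterating $\ell\mapsto\lceil\nu\ell\rceil$ gives $\liminf R_i(T)/\log\log T\ge1/\log\nu$. Let $\nu$ decrease to $3/(2+2\alpha)$ along a sequence. Together with Step 1, this proves (14).

*Step 3: scheduled receivers.* Now at most $|\mathcal A|^n$ records with $n$ packets can occur. Give each of them weight $|\mathcal A|^{-n}(n+1)^{-2}$, and give all other records weight zero. With $n=R_i(2^\ell)$, inequality (13) becomes
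$$n\log|\mathcal A|+2\log(n+1)\ge D\ell-2\log\ell.$$
Since $R_i$ is nondecreasing, (15) follows. ∎

**Remark 3.** Some coordinates of $\theta$ may be frozen, provided at least one frequency remains free. Bound (12) then holds for the volume in the free coordinates, with $D$ replaced by the sum of $\alpha+\chi(x)$ over those coordinates. Step 2 can shift any free frequency. Hence Theorem 2 holds with this value of $D$, for almost every value of the free coordinates.

**Remark 4.** Step 2 uses neither the finite alphabet nor the rounding of arrival times. Its bound also holds for real-valued packets without delay. For $\alpha=0$ and $m\le2$, such packets therefore give no better leading constant than empty pulses when the reference is noisy. For $\alpha=0$ and $m\ge2$, formula (4) shows that noise does not change the leading constant at all.

### 3.4. Frequencies Seen Through the Disturbances

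The same exosystem drives the reference and the disturbances. An agent may therefore learn some reference frequencies without communication. The sender, however, does not know which ones, and different agents may lack different ones.

Let $\varsigma=0$. The output of (1)–(2) under $u_i=0$ is an exponential polynomial. Let $\Lambda_i$ be the finite set of $\lambda>0$ such that $\mathrm i\lambda$ is one of its exponents. Call $\omega_j$ *hidden* from agent $i$ if $\omega_j\notin\Lambda_i$. For $1\le h\le m$, put
$$D_h=h+\alpha(2m+1+h).$$

**Theorem 3.** *Let Assumptions 1–3 hold, and let $\varsigma=0$, $\alpha\ge0$ and $1\le h\le m$.*

*(a) Suppose that $h$ is known and that at most $h$ frequencies are hidden from each uninformed agent. Then a strategy depending only on $h$, $\alpha$ and $\psi$ achieves the conclusions of Theorem 1 with $\rho=1+1/D_h$.*

*(b) This constant is optimal. In the setting of Section 3.3, suppose that $m-h$ frequencies are frozen at values belonging to every $\Lambda_i$. Then, for almost every value of the other coordinates, almost surely, a successful run satisfies (14) with $\rho=1+1/D_h$.*

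**Proof.** Part (b) follows from Remark 3.

For (a), note that (8) gives $u_i=0$ on $[0,\min\{t_1^i,1\})$. An exponential polynomial is determined by its restriction to an interval. Agent $i$ therefore knows $\Lambda_i$ before the first pulse.

Modify the encoder by replacing the frequency coordinates with the $h$ power sums
$$P_k=\sum_{j}\omega_j^k,\qquad k=1,\dots,h,$$
each with $\chi=1$. Use $D_h$, evaluated at $\hat m_n$, to define $\hat\rho_n$. Add to the header the integers nearest to $2^n\hat\omega_{j,n}$, which costs $O(n)$ bits.

The sum of $\alpha+\chi$ over the new coordinates is $D_h$. By Lemma 2 with $\varsigma=0$, the estimated power sums satisfy (10). The proof of Lemma 3 now shows that, for large $n$, each agent knows every new coordinate within $2^{-p_n}$. From the header it also has approximations $\tilde\omega_j$ with $|\tilde\omega_j-\omega_j|\le2^{-n}$.

The agent declares $\omega_j=\lambda$ if $\lambda\in\Lambda_i$ and $|\tilde\omega_j-\lambda|\le2^{-n}$. If there is no such $\lambda$, it declares $\omega_j$ hidden. Since $\Lambda_i$ is finite, all declarations are correct for large $n$.

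Let $h'\le h$ frequencies be hidden. The agent subtracts the powers of the known frequencies from the decoded $P_1,\dots,P_{h'}$. Newton's identities then give, within $C2^{-p_n}$, the coefficients of the monic polynomial whose roots are the hidden frequencies.

These roots are real and simple, so they are locally Lipschitz functions of the coefficients. Listing them in increasing order recovers each hidden frequency within $C2^{-n-(1+\alpha)\ell_{n+1}}$. Thus (9) holds, and the proof of Theorem 1 applies unchanged. ∎

**Remark 5.** Part (a) relies on exact identification of $\Lambda_i$ from a short output segment. No claim is made about a noisy version of Theorem 3.

## 4. An Example

The example in [10] has four agents, no disturbances, and the reference $y_0=a_1\cos\omega t+a_2\sin\omega t$, with $a_1=0.2$, $a_2=1$ and $\omega$ unknown. Take $\alpha=0$. By Theorems 1 and 2 and Remark 3, the optimal count at an uninformed agent is $(1+o(1))\log\log T$ for almost every $\omega$. With a noisy reference, the factor $1$ becomes $1/\log(3/2)\approx1.71$. The table gives the corresponding values for several $m$, with logarithms to base 2.

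| Number of frequencies $m$ | 1 | 2 | 3 | 5 |
|---|---|---|---|---|
| Optimal coefficient of $\log\log T$, exact reference | 1 | 1.71 | 2.41 | 3.80 |
| Optimal coefficient of $\log\log T$, noisy reference | 1.71 | 1.71 | 2.41 | 3.80 |
| Lower bound on the coefficient of $\log T$, scheduled one-bit packets | 1 | 2 | 3 | 5 |

The universal strategy can have an extremely long transient, because it must outgrow its own overhead and every unknown bound. When bounds are known, the same mechanism acts at once.

Suppose that $\omega\in[1,3)$, that $a_1,a_2\in[-2,2)$, and that total delays are below $2^{-10}$ s. Suppose also that the informed agent has identified the reference exactly by $t=1$ s. With slots of length $2^{-10}$ s, a pulse in $[2^\ell,2^{\ell+1})$ carries $\ell+10$ bits. No header or anchor is needed.

Pulses in $[1,2)$ and $[2,4)$ give $a_1$ and $a_2$ within $2^{-9}$ and $2^{-10}$. Later pulses carry successive binary digits of $(\omega-1)/2$. After $P$ digits,
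$$|\hat y_i(t)-y_0(t)|\le3\cdot2^{-10}+2\sqrt2\,t\,2^{-P}<0.009\qquad\text{for }t\le2^{P-9}.$$
Pulses in $[4,8)$ and $[8,16)$ give $P=25$. From then on, one pulse in $[2^{P-10},2^{P-9})$ doubles $P$, in agreement with $\rho=2$. In this idealized model, five empty pulses keep the model error below $0.009$ from $16$ s to $2^{41}$ s. A sixth extends the guarantee to $2^{91}$ s.

## 5. Conclusions

For unknown minimum-phase agents of relative degree one, with a common clock and lossless finite-alphabet links of bounded delay, the worst-case communication cost of an unknown exosystem is $(1+o(1))\log\log T/\log\rho$ packets per uninformed agent. The constant depends only on the number of frequencies, the required convergence order and the presence of reference noise. One fully distributed strategy attains it on every directed graph in which all agents are reachable from the exosystem. The corresponding laws for drifting clocks, packet losses and slowly varying frequencies remain open.
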